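\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pv}{P_{\mathrm{var}}}
\newcommand{\Pc}{P_{\mathrm{cl}}}
\newcommand{\Pe}{P_{\mathrm{ed}}}

\begin{document}

\title{Maximum Satisfiability of Regular Random Formulas for Large $k$: An Exact Value and the Density at Which It Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum satisfiability of regular random $k$-SAT formulas, in which all literals have the same degree. Fix $\varepsilon>0$ and let $k$ be large in terms of $\varepsilon$. For clause densities from $(1+\varepsilon)2^k\ln 2$ to $(1-\varepsilon)\pi4^k/k^3$, we prove that the minimum number of violated clauses per variable converges to the one-step replica symmetry breaking value with integer warnings, an explicit maximum over two real parameters. For densities from $(1+\varepsilon)\pi4^k/k^3$ to $4^k$ that value is strictly too small. The same holds for regular random $k$-NAE-SAT, with $2^k\ln2$ and $\pi4^k/k^3$ halved. This answers a question of Bartha, Sun, and Zhang, except in windows of relative width $\varepsilon$ at the two ends. The proof applies the second moment method to fixed points of warning propagation.
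\end{abstract}

\section{Regular Formulas and Main Result}

A formula has $n$ variables and $m=\alpha n$ clauses. Each clause has $k$ slots, and each variable has $d=k\alpha$ half-edges. A uniformly random matching joins half-edges to slots, and $n\to\infty$ through values for which $m$ is an integer. A half-edge $e$ at the variable $v$ carries a sign $\ell_e\in\{\pm1\}$. Under an assignment $\sigma\in\{\pm1\}^n$ its literal has the value $t_e=\ell_e\sigma_v$. A clause is \emph{violated} if all its literals have the same value $s$ and $s$ belongs to a forbidden set $\cS$. We treat two models together.
\begin{itemize}
\item \emph{Regular $k$-SAT} \cite{BDIS05}: $\cS=\{-1\}$, and each variable has $d/2$ half-edges of each sign.
\item \emph{Regular $k$-NAE-SAT} \cite{DSS16}: $\cS=\{-1,+1\}$, and the signs are independent and uniform.
\end{itemize}
Let $U(\sigma)$ be the number of violated clauses and $U_{\min}$ its minimum. We write $h$ for the binary entropy in nats, and put
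\[
g=|\cS|,\qquad r=gd/2,\qquad A=g\alpha2^{-k},\qquad \Lambda=kA=r2^{1-k}.
\]
A formula is \emph{$p$-satisfiable} if $U_{\min}\le(1-p)An$.

For formulas with independent clauses, Achlioptas, Naor, and Peres \cite{ANP07} showed that the first moment bound on the $p$-satisfiability threshold is asymptotically tight in $k$. For regular $k$-SAT, Rathi, Aurell, Rasmussen, and Skoglund \cite{RARS} proved the upper bound
\begin{equation}\label{eq:rars}
\alpha_u^*(p)=\frac{2^k\ln2}{p+(1-p)\ln(1-p)}
\end{equation}
and computed lower bounds numerically. Both papers count assignments, and their bounds do not meet for any fixed $k$. At $p=1$, counting clusters of assignments gives exact results for large $k$ in both regular models \cite{CP16,DSS16}.

For $p<1$ the cavity method predicts an exact value from one step of replica symmetry breaking (1RSB) \cite{MP03}. It also predicts that this value becomes wrong at a higher density, called the Gardner threshold \cite{MR03}. The closest rigorous work is that of Bartha, Sun, and Zhang \cite{BSZ} on regular NAE-SAT. They proved that the 1RSB value is a lower bound on $U_{\min}/n$, and that the bound is strict above a threshold of order $4^k/k^3$. They asked whether it is exact below that threshold. The recent proofs of the M\'ezard--Parisi formula \cite{OAI,Pan1,Pan2} concern independent clauses and optimize over arbitrarily many steps of symmetry breaking.

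We now define the predicted value. Let $y>0$ and $x\ge0$ with $gx^{k-1}\le1$, and set
\[
b=x^{k-1},\qquad z=1-e^{-y},\qquad z_1=1-e^{-y/2},\qquad z_2=z-z_1 .
\]
Give the $d$ half-edges of one variable independent \emph{warnings} $w_e$ with law $\hat q$, where $\hat q(-s)=b$ for $s\in\cS$ and $\hat q(0)=1-gb$. Let $n_\pm=\sum_e(\pm\ell_ew_e)_+$. For SAT these are independent $\mathrm{Bin}(r,b)$ variables. Define
\begin{equation}\label{eq:Phi}
Z=E\,e^{-y\min(n_+,n_-)},\qquad \Phi(x,y)=\ln Z-\alpha(k-1)\ln(1-gzx^k).
\end{equation}
Let $G(y)=1-e^{-y}-ye^{-y}$. For $A>\ln2$, let $y_0$ solve $AG(y_0)=\ln2$; for SAT this is (\ref{eq:rars}) with $p=1-e^{-y_0}$. Finally, let
\[
\cB=\{(x,y):|2x-1|\le2^{-k/2},\ |y/y_0-1|\le2^{-k/5}\},\qquad
u_*=\max_{\cB}\frac{-\Phi(x,y)}{y},\qquad \alpha_G=\frac{\pi4^k}{gk^3}.
\]
By Lemmas \ref{lem:saddle} and \ref{lem:first}, a maximizer solves the 1RSB equations and has zero complexity.

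\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following holds in both models for all $k\ge k_0$.
\begin{itemize}
\item[(a)] If $(1+\varepsilon)2^k\ln2/g\le\alpha\le(1-\varepsilon)\alpha_G$, then $U_{\min}/n\to u_*$ in probability. In this range $u_*$ is also the supremum of $-\Phi(x,y)/y$ over all $x,y$.
\item[(b)] If $(1+\varepsilon)\alpha_G\le\alpha\le4^k$, then $\liminf_nE\,U_{\min}/n>u_*$.
\end{itemize}
\end{theorem}

The main contribution is the existence of assignments that attain $u_*$ in (a). For NAE-SAT, the lower bound and its strictness above the Gardner threshold are due to \cite{BSZ}. We give short proofs of both, which cover SAT and yield the explicit constant.

Section II proves the lower bound and part (b). Section III introduces the objects that we count. Section IV shows that two of them are either almost equal or almost orthogonal, and Section V completes the second moment calculation.

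We assume $(1+\varepsilon)2^k\ln2/g\le\alpha\le4^k$ throughout. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\varepsilon$. The symbol $o_k(1)$ refers to $k\to\infty$, uniformly in $\alpha$. The symbols $o(\cdot)$, $O_n(\cdot)$ and ``w.h.p.'' refer to $n\to\infty$ with all other parameters fixed.

\section{Upper Bound on Satisfiability via Interpolation}

For part (b) we need warnings of strength $1/2$ as well as $1$. Let $x_1\ge x_2\ge0$ and $b_l=x_l^{k-1}$, with $gb_1\le1$. For each $s\in\cS$, let a warning equal $-s/2$ with probability $b_1-b_2$ and $-s$ with probability $b_2$. Define $Z$ as in (\ref{eq:Phi}) with these warnings, and put
\[
L=\ln\Big(1-g\sum_{l=1}^2z_lx_l^k\Big),\qquad \Phi(x_1,x_2,y)=\ln Z-\alpha(k-1)L .
\]
Then $\Phi(x,x,y)=\Phi(x,y)$. The next lemma uses the interpolation method \cite{FL03,BGT13}, with the random walk of Salez \cite{Sal16} to handle fixed degrees.

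\begin{lemma}\label{lem:interp}
For all such $x_1,x_2$ and all $y>0$, we have $\liminf_nE\,U_{\min}/n\ge-\Phi(x_1,x_2,y)/y$.
\end{lemma}
\begin{IEEEproof}
Place $i$ clauses and $j$ independent warnings on disjoint, uniformly chosen half-edges. A warning $w_e$ adds $(-t_ew_e)_+$ to $U$. Let $\Psi(i,j)=\ln Ee^{-yU_{\min}}$ for this system, and suppose that at least $n^{2/3}$ half-edges are unused.

For an unused $e$ and $s\in\cS$, let $X_{e,s}=\min\{1,\min_{\sigma:t_e\ne s}U(\sigma)-U_{\min}\}$. This is positive for at most one $s$. A new warning $-s\,w$ on $e$, with $w\in\{1/2,1\}$, raises $U_{\min}$ by $\min(w,X_{e,s})$. A new clause raises it by at least $\min_eX_{e,s}$ for each $s$, the minimum being over its half-edges.

Let $Q_l$ be the probability that $X_{e,s}\ge l/2$ when $e$ and $s$ are uniform and the system is reweighted by $e^{-yU_{\min}}$. Using Jensen's inequality in the second line,
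\begin{align*}
\Psi(i,j+1)-\Psi(i,j)&=\ln\Big(1-g\sum_lz_lx_l^{k-1}Q_l\Big),\\
\Psi(i+1,j)-\Psi(i,j)&\le\ln\Big(1-g\sum_lz_lQ_l^k\Big)+O_n(n^{-2/3}).
\end{align*}
H\"older's inequality gives $(1-g\sum_lz_lQ_l^k)^{1/k}e^{(1-1/k)L}+g\sum_lz_lQ_lx_l^{k-1}\le1$. Hence $\Psi'(i,j)=\Psi(i,j)+i(k-1)L$ satisfies
\[
\tfrac1k\Psi'(i+1,j)+(1-\tfrac1k)\Psi'(i,j)\le\Psi'(i,j+1)+O_n(n^{-2/3}).
\]

Start at $(0,dn-\lceil2n^{2/3}\rceil)$. At each step decrease $j$ by one, and increase $i$ by one with probability $1/k$. Then $ki+j$ is a martingale with bounded steps, so w.h.p.\ it moves by at most $n^{2/3}/2$ before $j$ reaches $0$. Stop the walk if it moves further. Since $\Psi'$ has bounded increments, we get $\Psi'(m,0)\le\Psi'(0,dn)+o(n)=n\ln Z+o(n)$. Finally, $-yE\,U_{\min}\le\Psi(m,0)$ by Jensen's inequality.
\end{IEEEproof}

We next estimate $\Phi$ on $\cB$. There $y\le C$, $\Lambda\ge k\ln2$, $ck\le\Lambda y^2\le Ck$, and $AG(y)=\ln2+O(2^{-k/5})$. Comparing derivatives gives $z^2\le2G\le4z_1^2$, so
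\begin{equation}\label{eq:zbounds}
Az^2\le2\ln2+o_k(1),\qquad \Lambda z_1^2\ge\tfrac k2\ln2-o_k(1).
\end{equation}
Define
\[
\zeta=k^22^{-k/2},\qquad \rho=\frac{e^{-\Lambda z_1^2}}{2\sqrt{4\pi\Lambda e^{-y/2}}},\qquad \lambda=4k\Lambda\rho .
\]
From (\ref{eq:zbounds}) and $z_1^2=(1+O(y))G/2$ we obtain
\begin{equation}\label{eq:rho}
\rho\le C2^{-k/2}\Lambda^{-1/2},\qquad\text{and}\qquad \lambda=(1+o_k(1))\sqrt{\alpha/\alpha_G}\quad\text{if }\Lambda\ge2^{k/2}.
\end{equation}

\begin{lemma}\label{lem:flat}
On $\cB$ we have $\Phi=\ln2-Az+O(\zeta)$. Moreover, for every integer $j$,
\begin{equation}\label{eq:flat}
Z^{-1}E\big[e^{-y\min(n_+,n_-)}\one\{n_+-n_-=j\}\big]\le(1+o_k(1))\,\rho\,e^{y|j|/2},
\end{equation}
with equality for $|j|\le1$. This remains true if up to two half-edges are left out of the expectation.
\end{lemma}
\begin{IEEEproof}
We have $0\le e^{-yn_+}+e^{-yn_-}-e^{-y\min(n_+,n_-)}\le e^{-y(n_++n_-)/2}$, and the right side has mean $\tilde Z=(1-gbz_1)^d$. Since $rb=\Lambda(2x)^{k-1}$, $rb^2y^2=O(k2^{-k})$ and $2z_1-z=z_1^2$,
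\[
\tilde Z/(1-zb)^r=(1+o_k(1))e^{-\Lambda z_1^2}=O(2^{-k/2}).
\]
Thus $Z=2(1-zb)^r(1-O(2^{-k/2}))$, and
\[
\Phi=\ln2-Az\big[k(2x)^{k-1}-(k-1)(2x)^k\big]+O(2^{-k/2}).
\]
The bracket is $1+O(k^22^{-k})$ and $Az\le C2^{k/2}$. This proves the first claim.

Let $\tilde P$ be the product law obtained by reweighting each warning by $e^{-y|w|/2}$. Since $2\min(n_+,n_-)=n_++n_--|n_+-n_-|$, the weight $Z^{-1}e^{-y\min(n_+,n_-)}$ turns the original law into
\begin{equation}\label{eq:tilt}
(\tfrac12+o_k(1))\,e^{-\Lambda z_1^2}\,e^{y|n_+-n_-|/2}\,\tilde P .
\end{equation}
A $\{0,\pm1\}$-valued variable that is nonzero with probability $\kappa$ has a characteristic function of modulus at most $e^{-\kappa(1-\kappa)(1-\cos\vartheta)}$. Under $\tilde P$ these probabilities are $O(2^{-k})$ and sum to $(2+o_k(1))\Lambda e^{-y/2}$. By Fourier inversion,
\begin{equation}\label{eq:atom}
\max_j\tilde P(n_+-n_-=j)\le(1+o_k(1))(4\pi\Lambda e^{-y/2})^{-1/2}.
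\end{equation}
The mean of $n_+-n_-$ is $O(2^{-k})$, so the local limit theorem gives equality at $|j|\le1$.
\end{IEEEproof}

Leave out one half-edge $e$ and reweight the other warnings by $e^{-y\min(n_+,n_-)}$. Let $q$ be the resulting law of $\sgn\sum_{f\ne e}\ell_e\ell_fw_f\in\{0,\pm1\}$. By symmetry, $q$ depends neither on $e$ nor on the signs, and $q(s)$ has the same value $\hat x$ for all $s\in\cS$.

\begin{lemma}\label{lem:saddle}
At a maximizer of $-\Phi/y$ on $\cB$ we have $\hat x=x$ and $u_*=-\partial_y\Phi$. Also $u_*=Ae^{-y_0}+O(\zeta/y_0)$.
\end{lemma}
\begin{IEEEproof}
A warning increases $\min(n_+,n_-)$ exactly when it opposes a strict majority of the others. Therefore
\[
\partial_x\Phi=d(k-1)gzx^{k-2}\Big(\frac{x}{1-gzbx}-\frac{\hat x}{1-gzb\hat x}\Big),
\]
which has the sign of $x-\hat x$. With all $d$ half-edges, the reweighted law of $n_+-n_-$ is symmetric. Leaving one out changes it by $O(b)$ in total variation. Hence $|2\hat x-1|\le C(\rho+b)<2^{-k/2}$, and the maximizer is interior in $x$.

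By Lemma \ref{lem:flat}, $-\Phi/y=(Az-\ln2)/y+O(\zeta/y_0)$. The first term has derivative $(\ln2-AG(y))/y^2$. It equals $Ae^{-y_0}$ at $y_0$, and is smaller by at least $c2^{-2k/5}/y_0$ at both ends of the range. So the maximizer is interior in $y$ too, and both partial derivatives of $-\Phi/y$ vanish there.
\end{IEEEproof}

From now on $(x,y)$ is such a maximizer. The idea of testing an integer solution against non-integer fields comes from the physics literature \cite{MP03,MR03}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Here $y=o_k(1)$ and $\lambda\ge1+c$ by (\ref{eq:rho}). Take $b_1=b+z_2t$ and $b_2=b-z_1t$ for small $t>0$. There are $2r$ pairs consisting of a half-edge and a value $s\in\cS$. For each, the law of the warning strength changes by $t\chi$, where $\chi$ has masses $-z_2,z,-z_1$ at $0,\frac12,1$. This measure annihilates the functions $1$ and $e^{-yw}$, so $Z$ has no term linear in $t$.

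For the quadratic term, perturb two half-edges and fix the integer values $n_\pm$ of the rest. The contribution vanishes in all but two cases.
\begin{itemize}
\item The two warnings push in opposite directions and $n_+=n_-$. Applying $\chi\otimes\chi$ to $e^{-y\min(w,w')}$ gives $-zz_1z_2$.
\item They push in the same direction, against a majority of one. Applying $\chi\otimes\chi$ to $e^{-y\min(w+w',1)}$ gives $-e^{-y/2}zz_1z_2$.
\end{itemize}
By (\ref{eq:flat}), the coefficient of $t^2$ in $\ln Z$ is $-(1+o_k(1))2r^2\rho\,zz_1z_2$.

The term $-\alpha(k-1)L$ has no linear part either. Its quadratic coefficient is $(1+o_k(1))g\alpha2^{k-3}zz_1z_2$. The ratio of the two coefficients is $-(1+o_k(1))\lambda$. Thus $\Phi(x_1,x_2,y)<\Phi(x,y)$ for small $t$, and Lemma \ref{lem:interp} applies.
\end{IEEEproof}

For the rest of the proof, $\alpha$ is in the range of part (a), so $\Lambda\le2^k$. Put $M=\lceil\Lambda^{2/5}\rceil$. For every constant $C$ and all large $k$,
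\begin{equation}\label{eq:sub}
(1+o_k(1))\,\lambda\,e^{CyM}\le1-\varepsilon/4 .
\end{equation}
Indeed, if $\Lambda\ge2^{k/2}$ then $yM=o_k(1)$ and (\ref{eq:rho}) applies. Otherwise $yM=O(\sqrt k)$ and $\lambda=O(k2^{-k/4})$.

\section{First Moment of Warning Configurations}

As in \cite{CP16,DSS16}, we count fixed points of a message passing rule. We use warning propagation in the form described in \cite{BSZ}. Each edge has a \emph{color} $c_e=(a_e,w_e)\in\{0,\pm1\}^2$, subject to two rules.
\begin{itemize}
\item At a variable $v$, put $\theta_v=\sum_f\ell_fw_f$ and $\eta_e=\ell_e\theta_v-w_e$. Then $a_e=\sgn\eta_e$.
\item At a clause, $w_e=-s$ if all other slots have $a=s$ with $s\in\cS$. Otherwise $w_e=0$.
\end{itemize}
An edge is \emph{warned} if $w_e\ne0$. A variable with $\theta_v=0$ is \emph{free}, and so are the slots matched to it. A clause is \emph{conflicting} if all its slots have $a=s\in\cS$, \emph{critical} if all but exactly one do, and \emph{quiet} otherwise. These three kinds have $k$, one, and no warned slots respectively.

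We use three laws.
\begin{itemize}
\item $\Pv$ is the law of the signs and colors at a variable whose warnings are independent with law $\hat q$, reweighted by $e^{-y\min(n_+,n_-)}$.
\item $\Pc$ is the law of the colors at a clause whose $a$'s are independent with law $q$, reweighted by $e^{-y}$ if the clause is conflicting.
\item $\Pe(a,w)=q(a)\hat q(w)e^{-y\one\{aw=-1\}}/(1-gzx^k)$.
\end{itemize}
Since $\hat x=x$, every single edge has law $\Pe$ under $\Pc$, and also under $\Pv$ given the signs.

Round $n\Pv$ and $m\Pc$ to integer vectors, and alter $O_n(1)$ clause types so that the color counts on the two sides agree. A \emph{configuration} $\tau$ is an edge coloring with these type counts. The $O_n(1)$ clauses that may break the rule affect none of the estimates below.

\begin{lemma}\label{lem:first}
The expected number of configurations is $e^{o(n)}$. Every configuration satisfies
\begin{equation}\label{eq:bethe}
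\sum_v\min(n_+,n_-)-(k-1)\,\#\{\text{conflicting clauses}\}=u_*n+o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The left side of (\ref{eq:bethe}) is $-n\,\partial_y\Phi+o(n)$, so Lemma \ref{lem:saddle} gives the second claim. For the first, choose the types of all vertices and multiply by the probability that the matching respects colors. By Stirling's formula the exponent is
\begin{equation}\label{eq:entropy}
H(\Pv\mid\text{signs})+\alpha H(\Pc)-dH(\Pe),
\end{equation}
where $H$ is entropy. On substituting the three laws, the terms in $\ln q$ and $\ln\hat q$ cancel. What remains is $\Phi-y\,\partial_y\Phi=0$.
\end{IEEEproof}

The \emph{planted law} is the uniform law on pairs of a formula and a configuration. Given the types, its matching is uniform within each color. It therefore converges locally to the tree generated by $\Pv$ and $\Pc$.

On this tree, the messages directed toward an edge are described by a recursive \emph{cavity law}. At a clause the $k-1$ subtrees are independent. At a variable the $d-1$ subtrees are independent and then reweighted by $e^{-y\min(n_+,n_-)}$. The actual law of the $k$ subtrees at a clause is the product of their cavity laws, reweighted by a factor of at most $2$.

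If $\sigma_v\theta_v\ge0$, then $e^{-y\min(n_+,n_-)}=\prod_ee^{-y\one\{t_ew_e=-1\}}$. So, however ties are broken, the joint law of $\sigma_v$, the signs and the warnings under $\Pv$ is at most twice the following \emph{mixture law}: $\sigma_v$ is uniform, and given $\sigma_v$ and the signs, the warnings are independent with laws proportional to $\hat q(w)e^{-y\one\{t_ew=-1\}}$.

Let $\omega(a,w)$ be $1$ if $w=0$ and $2^k$ otherwise, and let $\Omega_v$ be the average of $\omega(c_e)$ over the edges at $v$. Binomial estimates under the mixture law, and the formula for $\Pe$, give
\begin{equation}\label{eq:omega}
E\,\Omega_v^4\le C,\qquad \Pv(\Omega_v>C)\le2^{-20k},\qquad q(a)\le C\,\omega(a,w)\Pe(a,w)\ \text{ if }\hat q(w)>0 .
\end{equation}

We now turn a configuration into an assignment. Suppose that $\sigma_v\theta_v\ge0$ for all $v$. In a critical clause, the warned literal then equals $-s$ and all others equal $s$. Call a clause \emph{proper} if it is critical, or quiet and satisfied, or conflicting with at most one literal different from $s$.

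Call $\tau$ \emph{admissible} if
\begin{itemize}
\item some such $\sigma$ makes all but $o(n)$ clauses proper, and
\item at most $Ck2^{-k}n$ conflicting clauses have two or more free slots.
\end{itemize}
Here $o(n)$ is one fixed sequence, supplied by the next lemma. We fix one such $\sigma$ for each admissible $\tau$. Let $\Delta_e$ be the change in the violation indicator of a clause when the literal in slot $e$ alone is flipped.

\begin{lemma}\label{lem:ext}
Under the planted law, $\tau$ is admissible w.h.p. For admissible $\tau$ and every set $S$ of variables,
\begin{equation}\label{eq:ext}
U(\sigma)=u_*n+o(n),\qquad \sum_{e\text{ at }S}\Delta_e\ge\sum_{v\in S}|\theta_v|-o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The sum $\sum_v\min(n_+,n_-)$ counts the edges with $t_ew_e=-1$. A proper conflicting clause has $k$ of these if it is violated and $k-1$ otherwise. Other proper clauses are satisfied and have none. Thus (\ref{eq:bethe}) gives the first part of (\ref{eq:ext}). In every proper clause $\Delta_e\ge t_ew_e$, and summing gives the second part.

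A slot of a conflicting clause is free exactly when $\eta_e=s$. By (\ref{eq:flat}), the limiting number of conflicting clauses with two free slots is at most $CAk^2\rho^2\le Ck2^{-k}$ per variable.

It remains to assign the free variables. It suffices to satisfy the following 2-SAT system.
\begin{itemize}
\item In a conflicting clause, no two free literals equal $-s$.
\item A quiet clause whose non-free slots all have $a=s\in\cS$ has at least two free slots. The first two of these literals are not both $s$.
\end{itemize}
On a tree, the implications of one choice spread outward without contradiction. Consider a variable at the root of a cavity subtree. Let it receive the warning $-j$ from above, so that it is free when $\eta=j$. Let $T_t$ be the expectation of $\one\{\eta=j\}$ times the number of implication chains of length $t$ starting from it, maximized over $j\in\{0,\pm1\}$ and its value.

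The first link of a chain uses a half-edge, a value $s\in\cS$ and one of the two kinds of constraint. The value of the root leaves at most $2r$ choices. The link then uses one of $k-1$ slots, and the other $k-2$ slots have $a\in\{s,0\}$. The remaining $d-2$ warnings at the root have a prescribed signed sum of absolute value at most $2$. By (\ref{eq:flat}) and (\ref{eq:sub}),
\[
T_t\le(1+o_k(1))\,2rk2^{2-k}\rho e^y\,T_{t-1}=(1+o_k(1))\lambda e^y\,T_{t-1}\le(1-\varepsilon/4)T_{t-1}.
\]
So the implications of any choice are almost surely finite.

In the formula, call a free variable $v$ good if the implications of $\sigma_v=1$ stay strictly inside a tree-like ball of radius $t$. The fraction of variables that are free and not good tends to $0$ as $n\to\infty$ and then $t\to\infty$. Take the good variables in turn. If one is unassigned, set it to $1$ and propagate. The partial assignment stays closed under implication, so by contraposition no earlier value is contradicted. At the end, only constraints between variables that are not good can fail.
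\end{IEEEproof}

\section{Separation of Configurations}

Put $\delta_0=2^{-0.48k}\Lambda^{-1/4}$. For admissible $\tau,\tau'$, let $\delta n$ be the Hamming distance between their assignments $\sigma,\sigma'$. In NAE-SAT we negate $\tau'$ and $\sigma'$ if necessary, so that $\delta\le1/2$. Call the pair \emph{close} if $\delta\le\delta_0$. Call it \emph{far} if $|\delta-\frac12|\le2^{-k/5}$ and at most $2^{-5k/4}dn$ edges are warned in both.

\begin{lemma}\label{lem:gap}
Under the planted law, w.h.p.\ every admissible $\tau'$ is close to $\tau$ or far from it.
\end{lemma}
\begin{IEEEproof}
The assignment $\sigma$ and the free set determine the sign of every $\ell_e\theta_v$. These signs determine the warnings in a clause, unless they all lie in $\{s,0\}$ and at least two are $0$. So an admissible $\tau$ is specified by $\sigma$, at most $C\rho n$ free variables, and at most $Ck2^{-k}n$ conflicting clauses with their values of $s$. Each $\sigma$ therefore comes from at most $e^{\zeta n}$ admissible configurations. By Lemma \ref{lem:first}, it suffices to show that the expected number of offending pairs $(\sigma,\sigma')$ in the original model is at most $e^{-2\zeta n}$.

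For a fixed pair, we may bound the expectation of a nonnegative quantity by treating the slots as independent. Each literal is then uniform under $\sigma$, and is flipped under $\sigma'$ with probability $\delta$. The true law is this one conditioned on an event of inverse polynomial probability, so exponents are not underestimated. A clause is violated by both assignments with probability $g2^{-k}\xi$, where $\xi=(1-\delta)^k+(g-1)\delta^k$.

By Lemma \ref{lem:flat}, $\ln2+yu_*-Az=O(\zeta)$. Apply Markov's inequality to $e^{-y(U(\sigma)+U(\sigma'))}$ and to its square root. The exponent of the expected number of pairs with both values at most $u_*n+o(n)$ is bounded by each of
\begin{align}
&O(\zeta)-\ln2+h(\delta)+Az^2\xi,\label{eq:p1}\\
&O(\zeta)+h(\delta)-Az_1^2(1-\xi).\label{eq:p2}
\end{align}

\emph{Distances above $1/k$.} We use (\ref{eq:p1}) and (\ref{eq:zbounds}). For $\delta\le k^{-1/2}$ we have $Az^2\xi\le0.52$ and $h(\delta)=o_k(1)$. For larger $\delta$ we have $\xi=o_k(1)$, and $\xi\le2\cdot0.51^k$ if $\delta\ge0.49$. Since $\ln2-h(\delta)\ge2(\delta-\frac12)^2$, all these distances are excluded except those with $|\delta-\frac12|\le2^{-k/5}$.

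For the remaining ones, call a clause tight for an assignment if at most one of its literals differs from some $s\in\cS$. A clause is tight for both with probability at most $Ck^24^{-k}$. Give each such clause the extra weight $\exp(1)$. Pairs with more than $2^{-5k/4}m/2$ of them then have exponent at most
\[
O(\zeta)+C\alpha k^24^{-k}-\alpha2^{-5k/4}/2<-3\zeta .
\]
A proper clause with a warned slot is tight, so the surviving pairs are far.

\emph{Distances from $\delta_1=k^32^{-k/2}$ to $1/k$.} We use (\ref{eq:p2}), (\ref{eq:zbounds}) and $h(\delta)\le\delta\ln(e/\delta)$. If $\delta\ge2^{-k/10}$, then $h(\delta)\le0.07k\delta$ and $Az_1^2(1-\xi)\ge0.17k\delta$. Otherwise $Az_1^2(1-\xi)\ge\delta(\frac k2\ln2-o_k(1))$. In both cases the exponent is at most $O(\zeta)-\delta<-3\zeta$.

\emph{Distances from $\delta_0$ to $\delta_1$.} This range is empty unless $\Lambda^{1/4}\ge2^{0.02k}/k^3$. Put $j=2^{0.01k}\Lambda^{1/4}$, so that $yj=o_k(1)$. By (\ref{eq:flat}), at most $Cj\rho n\le\delta n/2$ variables have $|\theta_v|\le j$. Let $S$ be the set on which $\sigma$ and $\sigma'$ differ. By (\ref{eq:ext}),
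\begin{equation}\label{eq:int}
U(\sigma')-U(\sigma)-\sum_{e\text{ at }S}\Delta_e\le-j\delta n/4 .
\end{equation}

Let $Y$ be the contribution of one clause to the left side, and let $V$ indicate that $\sigma$ violates it. With independent slots, $EY=0$. Moreover $Y=0$ unless $i\ge2$ slots lie in $S$ and all other literals equal some $s\in\cS$. That event has probability at most $g\binom ki(2\delta)^i2^{-k}$, and on it $|Y|\le i+1$. Hence, for $0\le t\le1$,
\[
\alpha\ln Ee^{-yV-tY}\le-Az+Ck\Lambda\delta^2(ty+t^2).
\]
Take $t=2^{-k/2}\Lambda^{-1/4}/\delta$, which makes the last term $O(\zeta)$. Pairs with $U(\sigma)\le u_*n+o(n)$ and (\ref{eq:int}) then have exponent at most $O(\zeta)+h(\delta_1)-2^{-0.49k}/4<-3\zeta$.
\end{IEEEproof}

To treat close pairs we propagate intervals of possible messages. Suppose that each edge has an integer interval $I_e\subseteq\{-1,0,1\}$ containing $a_e$. Let $J_e$ be the smallest interval containing every output of the clause rule at $e$ when the inputs range over the $I_f$. For an integer margin $M'\ge0$, define $(\mathcal T_{M'}I)_e$ to be the set of signs of the integers within distance $M'$ of $\sum_{f\ne e}\ell_e\ell_fJ_f$, where $f$ runs over the other edges at the variable. Put $I^0_e=\{a_e\}$ and $I^t=\mathcal T_M^tI^0$. These intervals increase with $t$. On the tree, let
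\[
\beta(I)=\max_{s=\pm1}P(\{0,s\}\subseteq I_e)
\]
under the cavity law.

\begin{lemma}\label{lem:contract}
For all $t,i\ge0$ we have $\beta(\mathcal T_0^iI^t)\le2^{-k/3}(1-\varepsilon/4)^i$.
\end{lemma}
\begin{IEEEproof}
Assume inductively that $\beta\le2^{-k/3}$ and that $\mu=4k\Lambda\beta$ is at most $8M/\varepsilon$. Apply $\mathcal T_{M'}$ with $M'\in\{0,M\}$. The expected width $|J_f|-1$ is at most $g(k-1)\beta(x+\beta)^{k-2}$. Extend the product law $\tilde P$ to the $d-1$ subtrees at a variable. Under it, the total width $W$ is a sum of independent terms bounded by $2$, with mean at most $(1+o_k(1))\mu$.

Condition on the set of edges of positive width, and on their warnings and intervals. The new interval contains $\{0,s\}$ for at most $W+2M'$ values of $\eta_e$, all of absolute value at most $W+M'$. The other warnings remain independent. Their probabilities of being nonzero change by a factor $1+o_k(1)$, because positive width has probability $O(k\beta b)$.

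If $W\le d/k$, the bound (\ref{eq:atom}) therefore still holds for each value of $\eta_e$. If $W>d/k$, then $W$ times the right side of (\ref{eq:atom}) exceeds $1$. In both cases, (\ref{eq:tilt}) shows that the new value of $\beta$ is at most
\[
(1+o_k(1))\,\rho\,\tilde E\big[(W+2M')e^{y(W+M')/2}\big]\le(1+o_k(1))\,\rho\,(\mu+2M')\,e^{CyM}.
\]
This is at most $2^{-k/3}$ by (\ref{eq:rho}). By (\ref{eq:sub}), the new value of $\mu$ is at most $(1-\varepsilon/4)(\mu+2M')$. The induction hypothesis is preserved, and $M'=0$ gives the contraction.
\end{IEEEproof}

\emph{Remark:} Near $\alpha_G$ the law of $\eta_e$ is almost constant on the window that matters. The recursion is then almost linear even for large $\mu$. This is why a worst-case bound reaches the same threshold $\lambda=1$ as the infinitesimal perturbation of Section II.

The next lemma confines a close configuration to the intervals $I^t$. Its use of sparsity follows the core arguments that go back to \cite{AK97}.

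\begin{lemma}\label{lem:unique}
Under the planted law, w.h.p.\ every admissible $\tau'$ close to $\tau$ differs from it on $o(n)$ edges. In particular there are only $e^{o(n)}$ such $\tau'$.
\end{lemma}
\begin{IEEEproof}
Fix $\kappa>0$. For a set $B$ of $\upsilon n$ variables, call a clause \emph{active} if it has at least two slots in $B$ and one of the following holds:
\begin{itemize}
\item $\upsilon\le2^{-10k}$, or
\item for some $s\in\cS$, at most $k/200$ of its slots outside $B$ have $a\ne s$.
\end{itemize}
Let $X(B)$ be the number of edges from $B$ to active clauses.

\emph{Step 1: w.h.p.\ $X(B)<M|B|/4$ whenever $\kappa\le\upsilon\le2\delta_0$.} Condition on the types, and let $\psi(c)$ be the fraction of half-edges of color $c$ that belong to $B$. A given set of slots is matched into $B$ with probability at most the product of their values of $\psi$. By (\ref{eq:omega}),
\[
\tilde\upsilon:=\sum_{a,w}q(a)\psi(a,w)\le\frac Cn\sum_{v\in B}\Omega_v .
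\]
This is always at most $C2^k\upsilon$, and it is at most $C\upsilon$ if $\upsilon>2^{-10k}$.

Put $R=\upsilon^{-1/100}$. Bound the factor of each clause in $R^{X(B)}$ by $1+\sum_OR^{|O|}\one\{O\text{ is matched into }B\}$, where $O$ runs over the sets of slots that would make it active. Then expand the product. Under $\Pc$ the $a$'s have law at most $2q^{\otimes k}$. So for $\upsilon>2^{-10k}$,
\[
\ln ER^{X(B)}\le Cm2^{-0.95k}\sum_{j\ge2}\binom kj(2R\tilde\upsilon)^j\le Ck\Lambda2^{0.05k}\upsilon^{1.98}n\le M\upsilon n .
\]
Here we used $h(1/200)<0.05\ln2$, $\upsilon\le2\delta_0$ and $\Lambda\le2^k$. For $\upsilon\le2^{-10k}$, the same expansion gives the bound $Cm(kR\tilde\upsilon)^2\le\upsilon n$.

Thus $P(X(B)\ge M|B|/4)\le\exp\{M\upsilon n(1-\ln(1/\upsilon)/400)\}$. Since $M$ and $\ln(1/\upsilon)$ grow with $k$, a union bound over the at most $(e/\upsilon)^{\upsilon n}$ sets of each size proves the claim.

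\emph{Step 2: $a'_e\in I^t_e$ outside $\kappa n$ variables.} The intervals on the tree increase with $t$, so we can choose $t$ such that w.h.p.\ at most $\kappa n/4$ variables have an edge with $I_e^{t+1}\ne I_e^t$. By Lemma \ref{lem:contract}, w.h.p.\ at most $2^{-30k}m$ clauses have more than $k/200$ slots with $|I_e^t|>1$. Call these clauses crowded.

Let $B$ be the set of variables having an edge with $a'_e\notin I^t_e$. Each of them has $\sigma_v\ne\sigma'_v$, or $|\theta_v|\le1$, or $|\theta'_v|\le1$. Hence $|B|\le2\delta_0n$.

Suppose that $|B|\ge\kappa n$. Then at least three quarters of the variables in $B$ have an edge with $a'_e\notin I_e^{t+1}$. Because of the margin, each of these has more than $M/2$ edges $f$ with $w'_f\notin J_f$. The clause of such an $f$ has a second slot in $B$.

Also $w_f\ne w'_f$, so for some $s\in\cS$ the other slots of this clause all have $a=s$ or all have $a'=s$. A slot outside $B$ with $a\ne s$ must therefore have $|I^t|>1$. Hence the clause is active unless $\upsilon>2^{-10k}$ and it is crowded. It follows that $X(B)\ge M|B|/4$, contrary to Step 1.

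\emph{Step 3: contraction.} The configuration $\tau'$ obeys the rules. So $a'_e\in(\mathcal T_0^iI^t)_e$ on all but $d(kd)^i\kappa n+o(n)$ edges. By Lemma \ref{lem:contract}, the fraction of these intervals that are not singletons tends to $0$ as $i\to\infty$, uniformly in $t$. Choose $i$ large and then $\kappa$ small.
\end{IEEEproof}

\section{Second Moment}

\begin{lemma}\label{lem:far}
The expected number of far pairs of admissible configurations is at most $e^{o(n)}$.
\end{lemma}
\begin{IEEEproof}
There are polynomially many joint types, so it suffices to bound the exponent at a limit point of the joint types of far pairs. Such a point consists of a coupling $Q_{\mathrm{var}}$ of two copies of $\Pv$ with the same signs, a coupling $Q_{\mathrm{cl}}$ of two copies of $\Pc$, and their common average edge marginal $\nu$.

Let $I_{\mathrm{var}},I_{\mathrm{cl}},I_{\mathrm{ed}}$ be the mutual informations between the two copies, the first conditional on the signs. Since (\ref{eq:entropy}) is zero, the exponent is $-\Gamma$, where
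\[
\Gamma=I_{\mathrm{var}}+\alpha I_{\mathrm{cl}}-dI_{\mathrm{ed}} .
\]
We must show that $\Gamma\ge0$. Write $D$ for relative entropy, and put $\|\chi\|=\sum_{c,c'}|\chi(c,c')|\,\omega(c)\omega(c')$.

\emph{Step 1: variables.} Divide the half-edges of a variable into classes of size $r$: two classes by sign in SAT, and one class in NAE-SAT. Given the signs, the law of the values $\ell_fc'_f$ under $\Pv$ is invariant under permutations within classes. Call their counts in the classes the \emph{profile} of the second copy. Let $I_0$ be the mutual information, given the signs, between this profile and the first copy.

Under $Q_{\mathrm{var}}$, choose $e$ uniformly, and choose $f$ uniformly from its class, allowing $f=e$. Let $\bar\nu$ be the law of $(c_e,\ell_e\ell_fc'_f)$. Both of its marginals are $\Pe$. Put
\[
\gamma=k^2/r,\qquad \tilde\nu=(1-\gamma)\bar\nu+\gamma\nu,\qquad K=D(\nu\,\|\,\tilde\nu),\qquad N=\|\tilde\nu-\Pe^{\otimes2}\| .
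\]

The difference $I_{\mathrm{var}}-I_0$ is the relative entropy of the arrangement of the second copy with respect to a uniform one, given its profile, the signs and the first copy. Reveal each class in a uniformly random order, as in \cite{Rad97}. Suppose that $j$ half-edges remain and $e$ is next. The uniform arrangement draws the value at $e$ from a uniformly chosen remaining half-edge $f$. This $f$ equals $e$ with probability $1/j$, and is otherwise uniform on the rest of the class. The chain rule and joint convexity give
\begin{equation}\label{eq:var}
I_{\mathrm{var}}-I_0\ge\frac dr\sum_{j=1}^rD\big(\nu\,\|\,(1-\gamma_j)\bar\nu+\gamma_j\nu\big)\ge d(1-k^{-2})K,\qquad \gamma_j=\frac{r-j}{j(r-1)} .
\end{equation}
The last inequality holds because the summand decreases in $\gamma_j$, and $\gamma_j\le\gamma$ for $j\ge r/k^2$.

\emph{Step 2: two bounds on $N$.} We claim that
\begin{equation}\label{eq:N}
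N^2\le C(I_0+\alpha K),\qquad N\le C(\Lambda^{-1/2}+2^{-k/9}).
\end{equation}
For any laws $P,Q$ and any function $F$, Cauchy--Schwarz and $\sum(\sqrt Q-\sqrt P)^2\le D(Q\|P)$ give
\begin{equation}\label{eq:hell}
|E_QF-E_PF|^2\le2D(Q\,\|\,P)\,(E_QF^2+E_PF^2).
\end{equation}
Each entry $\bar\nu(c,c')\omega(c)\omega(c')$ is the mean of a function of the signs, the first copy and the profile of the second. This function is at most $C\Omega_v\Omega'_v$. If the copies were independent given the signs, $\bar\nu$ would equal $\Pe^{\otimes2}$. So (\ref{eq:hell}) and (\ref{eq:omega}) give $\|\bar\nu-\Pe^{\otimes2}\|^2\le CI_0$ and $\|\bar\nu\|\le C$.

Because the pair is far, $\|\nu\|\le C2^{3k/4}$. Then (\ref{eq:hell}) gives $\|\nu-\tilde\nu\|^2\le C2^{11k/4}K$. Since $\gamma\le Ck2^{-k}$ and $\nu-\tilde\nu=(1-\gamma)(\nu-\bar\nu)$,
\[
\|\tilde\nu-\bar\nu\|=\gamma\|\nu-\bar\nu\|\le\min\big\{\sqrt{\alpha K},\ Ck2^{-k/4}\big\}.
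\]
This proves the first bound in (\ref{eq:N}).

For the second, let $P_t$ be the law of $(t,w_e)$ under the mixture law given $t_e=t$. Under that law, the numbers of half-edges with a given sign and warning are binomial. Their frequencies, multiplied by $\omega$, have standard deviation $O(\Lambda^{-1/2})$. Also $a_e=t_e$ unless $|\theta_v|\le1$, and by (\ref{eq:omega}) this event contributes $O(\rho^{1/4})$ in $L^2$.

Now $\bar\nu$ is the mean of a sum of products of two such frequencies, one from each copy. By Cauchy--Schwarz,
\[
\Big\|\bar\nu-\sum_{t,t'=\pm1}\frac{1+(1-2\delta)tt'}4\,P_t\otimes P_{t'}\Big\|\le C(\Lambda^{-1/2}+2^{-k/9}).
\]
The same estimate with $\delta=1/2$ holds for $\Pe^{\otimes2}$. As $|1-2\delta|\le2^{1-k/5}$, the claim follows.

\emph{Step 3: clauses.} Let $F_j$ be the density of the first $j$ colors under $\Pc$ with respect to $\Pe^{\otimes j}$. These $j$ slots are unwarned unless the other $k-j$ slots all have the same $a\in\cS$, which has probability $O(2^{j-k})$ under $q$. Together with (\ref{eq:omega}), this gives
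\begin{equation}\label{eq:Fj}
|F_j(c_1,\dots,c_j)-1|\le C^j2^{-k}\prod_{i\le j}\omega(c_i).
\end{equation}

Put $\phi=\tilde\nu/\Pe^{\otimes2}$. Let $Q^*$ be the law $\Pc^{\otimes2}$ reweighted by $\prod_{i\le k}\phi(c_i,c'_i)$, with normalizing constant $Z^*$ and edge marginal $\nu^*$. Expand the product in the terms $\phi-1$. A set of $j$ slots contributes to $Z^*$ the integral of $F_j\otimes F_j$ against $(\tilde\nu-\Pe^{\otimes2})^{\otimes j}$. The measure $\tilde\nu-\Pe^{\otimes2}$ has zero marginals, so each $F_j$ may be replaced by $F_j-1$. Since $F_1=1$, (\ref{eq:Fj}) gives
\[
|Z^*-1|\le4^{-k}\sum_{j\ge2}\binom kj(CN)^j\le\iota N^2,\qquad\text{where }\iota=Ck^24^{-k}e^{CkN}.
\]
We have $\alpha\iota=o_k(1)$. Indeed, if $\Lambda\ge k^2$ then $kN=O(1)$ by (\ref{eq:N}), and $\alpha k^24^{-k}=O(1/k)$. Otherwise $kN=O(\sqrt k)$ and $\alpha\le k2^k$. In particular $Z^*\ge1/2$.

The same expansion with the colors of the first slot held fixed gives
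\[
\Big|Z^*\frac{\nu^*(c,c')}{\tilde\nu(c,c')}-1\Big|\le C4^{-k}kNe^{CkN}\omega(c)\omega(c')
\]
on the support of $\tilde\nu$. Now $\sum\tilde\nu(c,c')\,\omega(c)^2\omega(c')^2\le4^k\|\tilde\nu\|\le C4^k$. After enlarging the constant in $\iota$, the chi-square divergence therefore satisfies $\chi^2(\nu^*\|\tilde\nu)\le\iota N^2$. The variational formula for relative entropy and data processing give
\[
K=D(\nu\|\nu^*)+E_\nu\ln\frac{\nu^*}{\tilde\nu}\le2D(\nu\|\nu^*)+\chi^2(\nu^*\|\tilde\nu)\le2D(Q_{\mathrm{cl}}\|Q^*)+\iota N^2 .
\]

\emph{Step 4: conclusion.} By definition, $I_{\mathrm{cl}}=D(Q_{\mathrm{cl}}\|Q^*)+kE_\nu\ln\phi-\ln Z^*$ and $I_{\mathrm{ed}}=K+E_\nu\ln\phi$. The terms in $\ln\phi$ cancel in $\Gamma$. Using (\ref{eq:var}), Step 3 and (\ref{eq:N}),
\[
\Gamma\ge I_0+\Big(\frac12-\frac1k\Big)\alpha K-\frac32\alpha\iota N^2\ge\Big(\frac12-o_k(1)\Big)(I_0+\alpha K)\ge0 .
\]
\end{IEEEproof}

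\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Let $X$ count the admissible configurations that satisfy the conclusions of Lemmas \ref{lem:gap} and \ref{lem:unique}. These properties hold w.h.p.\ under the planted law, so $EX=e^{o(n)}$ by Lemma \ref{lem:first}. Every pair counted by $X^2$ is close or far. Close pairs contribute at most $e^{o(n)}EX$ by Lemma \ref{lem:unique}, and far pairs at most $e^{o(n)}$ by Lemma \ref{lem:far}. By (\ref{eq:ext}),
\[
P\big(U_{\min}\le u_*n+o(n)\big)\ge P(X>0)\ge\frac{(EX)^2}{EX^2}\ge e^{-o(n)} .
\]

We finish by concentration, as in \cite{Fri90,ANP07}. Switching two edges changes $U_{\min}$ by at most $2$, and changing a sign changes it by at most $1$. By Azuma's inequality, any deviation of order $n$ from the mean has exponentially small probability. Hence $E\,U_{\min}\le u_*n+o(n)$. Lemma \ref{lem:interp} gives the matching lower bound, and it shows that no choice of $(x,y)$ gives a value above $u_*$. Concentration then gives convergence in probability.
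\end{IEEEproof}

\section{The Threshold and Discussion}

Theorem \ref{thm:main}(a) has the following form in terms of $p$-satisfiability.

\begin{corollary}
Let $k\ge k_0(\varepsilon)$, let $\alpha$ be in the range of Theorem \ref{thm:main}(a), and put $p_*(\alpha)=1-u_*/A$. A regular random formula is w.h.p.\ $p$-satisfiable if $p<p_*(\alpha)$, and w.h.p.\ not $p$-satisfiable if $p>p_*(\alpha)$.
\end{corollary}

Lemma \ref{lem:saddle} gives $p_*(\alpha)=(1-e^{-y_0})(1+O(k^22^{-k/2}))$. So in this range the exact threshold curve for regular $k$-SAT approaches the first moment curve (\ref{eq:rars}) as $k$ grows, as the computations in \cite{RARS} suggested. The corollary itself has no error term in $k$.

For fixed $p\in(0,1)$, the densities near $\alpha_u^*(p)$ lie in the range of the corollary when $\varepsilon$ is small and $k$ is large. At $\alpha_G$ the predicted value is $p_*=(1+o_k(1))\sqrt{2\ln2/\pi}\;k^{3/2}2^{-k/2}$. The formula is therefore exact down to exponentially small $p$, and part (b) shows that the range cannot be extended upward by a constant factor.

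We have not treated densities within a factor $1+\varepsilon$ of the satisfiability threshold, where $y$ is unbounded, or within a factor $1\pm\varepsilon$ of $\alpha_G$. The question of \cite{BSZ} remains open in these two windows. The proof also gives no information for small $k$, and it does not identify the true value above $\alpha_G$.

\end{document}
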